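# FROM PARITIES TO PHASES: ERROR DECAY IN MONOTONE AND UNATE REVIEW PROTOCOLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *From Crowds to Codes* shows that joint review tasks can classify all $n$ submissions correctly, except with probability $e^{-\Omega(n)}$, at any constant load above a Shannon limit $\lambda^*$. One phase suffices, but the tasks are arbitrary Boolean functions, such as parities. We ask how much of this guarantee survives when tasks are *monotone* (a better paper never lowers an answer) or *unate* (each paper pushes each answer in one direction, as in a comparison).

We assume uniform binary qualities and known, task-independent noise levels from a fixed finite set. A task may involve any number of papers. For every fixed load $\lambda>\lambda^*$ we prove the following.

- One-phase monotone protocols have optimal error $\exp(-(E(\lambda)+o(1))n^{1/3})$, and we determine $E(\lambda)>0$ exactly.
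- Monotone protocols with $r$ phases have optimal error $\exp(-\Theta(n^{1-2/(2r+1)}))$, uniformly in $r$. Thus $\Theta(\log n)$ phases are necessary and sufficient for exponentially small error.
- For each fixed $r$, unate protocols with $r$ phases have optimal error $\exp(-\Theta(n^{1-1/(2^{r+1}-2)}))$.

## 1 INTRODUCTION

A conference must decide on many papers from a limited number of unreliable reports. *From Crowds to Codes* (Anonymous; henceforth FCC) treats this as a coding problem, with paper qualities as the message and reviewers as the channel. Its Theorem 4.5 identifies the least number $\lambda^*$ of tasks per paper that permits vanishing error. Above $\lambda^*$, it obtains exponentially small error without adaptivity.

That theorem places no restriction on the questions, and FCC suggests implementing it with parity checks. The other tasks it discusses have more structure. Direct reviews and AND tasks are monotone. Comparisons are unate, as are meta-reviews of one paper once the earlier reports are fixed. How reliable can a protocol be if all its tasks have this structure?

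Table 1 gives the answer. The load threshold remains $\lambda^*$, but the error decays more slowly, and each additional phase raises the power of $n$ in its exponent.

| Tasks | 1 phase | 2 phases | 3 phases | $r$ phases |
|---|---|---|---|---|
| Monotone | $n^{1/3}$ | $n^{3/5}$ | $n^{5/7}$ | $n^{1-2/(2r+1)}$ |
| Unate | $n^{1/2}$ | $n^{5/6}$ | $n^{13/14}$ | $n^{1-1/(2^{r+1}-2)}$ |
| Arbitrary (FCC) | $n$ | $n$ | $n$ | $n$ |

Table 1: The order of $\ln(1/P_e)$ for optimal protocols in the model of Section 3, with $\lambda>\lambda^*$ and $r$ fixed.

**Technical contributions**

- Theorem 4.1 gives the exact reliability function of one-phase monotone protocols at every load above $\lambda^*$, including for mixed noise levels. To attain the constant, we couple the tasks through a monotone switch (Lemma 4.3) that controls how many answers change with one paper.
- Theorems 5.1 and 5.2 establish the two hierarchies in Table 1. Their lower bounds come from one restriction argument, applied to chains and to subcubes.

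**Conceptual contributions** FCC finds that adaptivity does not lower the optimal load. We show that it is nevertheless essential for reliability when tasks are monotone or unate. Such a task can be highly sensitive only on a small part of the space of qualities. Early phases tell later ones where that sensitivity is needed.

## 2 RELATED WORKS

Vempaty et al. (2014) apply codes to crowdsourcing, and Mazumdar & Pal (2017) study label recovery from XOR and AND queries. Noisy queries to individual bits are studied by Feige et al. (1994) and Gu et al. (2025). Marcussen et al. (2026) recover assignments from clause queries with one-sided noise. We optimize over all monotone or all unate queries.

The closest work concerns monotone codes. Buresh-Oppenheim et al. (2006) introduced them for hardness amplification, where approximate recovery suffices; see also Gopalan & Guruswami (2007). A monotone bit changes at most once along a chain, so monotone codes have poor minimum distance. Guo et al. (2015) extend this obstruction to encoders with few negations. Our monotone lower bounds start from the same observation. We know of no earlier determination of the optimal average block error of monotone or unate encoders.

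Several of our tools are borrowed. The basic random task is the random DNF of Talagrand (1996), written in the min-hash form of Broder (1997). Its noise sensitivity is studied by Mossel & O'Donnell (2003), and randomly oriented variants appear in unateness testing (Chen et al., 2017). Lemma A.1 is a classical two-codeword estimate (Shannon et al., 1967), and Lemma A.4 adapts Shannon's threshold decoder (Polyanskiy & Wu, 2014). Lemma 5.4 is a batched version of the weighting method for search with errors (Berlekamp, 1964; Burnashev & Zigangirov, 1974; Rivest et al., 1980).

## 3 CONFERENCE REVIEW PROBLEM

We use the model of FCC, with bits in place of signs. The quality vector $z$ is uniform on $\{0,1\}^n$ and is identified with the set of good papers. Its *level* is $|z|$, and $d(z,z')$ denotes Hamming distance.

Fix a *load ratio* $\lambda$ and a distribution $\mathcal D$ with finite support in $(0,1/2)$. There are $m=\lfloor\lambda n\rfloor$ reviewers with known noise levels, of whom $m\mathcal D(q)+O(1)$ have noise level $q$. Reviewer $i$ receives one task $f_i:\{0,1\}^n\to\{0,1\}$. The report $y_i$ is $f_i(z)$, flipped independently with probability $q_i$. An inference protocol computes $\hat z$ from the reports, and $P_e=\Pr[\hat z\ne z]$. With $h$ the binary entropy in bits, the Shannon limit is
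$$\lambda^*=\Big(\sum_q\mathcal D(q)(1-h(q))\Big)^{-1}.$$

### 3.1 MONOTONE AND UNATE PROTOCOLS

A task $f$ is *monotone* if $z\subseteq z'$ implies $f(z)\le f(z')$. It is *unate* if $z\mapsto f(z\oplus o)$ is monotone for some $o\in\{0,1\}^n$, which may depend on the task. For example, every linear threshold function is unate.

An *$r$-phase protocol* issues its tasks in at most $r$ batches. The size, reviewers and tasks of a batch may depend arbitrarily on the reports from earlier batches. Inference is unrestricted.

Let $P_r^{\rm mon}(n,\lambda)$ and $P_r^{\rm una}(n,\lambda)$ be the least error probabilities of $r$-phase protocols with monotone and unate tasks, respectively. Randomization does not help, by averaging (FCC, Proposition B.1). We therefore prove lower bounds for deterministic protocols and allow random constructions.

## 4 OPTIMIZING THE ERROR PROBABILITY

For a noise level $q$ and $\rho\in[0,1]$, put
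$$B_q=-\ln\big(2\sqrt{q(1-q)}\big),\qquad C_q(\rho)=h\Big(\frac{1-(1-2q)\rho}{2}\Big)-h(q).$$
Here $B_q$ is the Bhattacharyya distance of the reviewer's channel. The concave function $C_q(\rho)$ is the information in a report whose true answer is $1$ with probability $(1\pm\rho)/2$. Define
$$\beta(\lambda)=\max\Big\{\lambda\sum_q\mathcal D(q)B_q\rho_q\ :\ \rho_q\in[0,1],\ \ \lambda\sum_q\mathcal D(q)C_q(\rho_q)\ge1\Big\}.\tag{1}$$
This is positive whenever $\lambda>\lambda^*$.

**Theorem 4.1.** *For every $\mathcal D$ as in Section 3 and every fixed $\lambda>\lambda^*$,*
$$\lim_{n\to\infty}\frac{-\ln P_1^{\rm mon}(n,\lambda)}{n^{1/3}}=E(\lambda):=\frac12\big(3\beta(\lambda)\big)^{2/3}.$$

For a single noise level $q$, with $h^{-1}$ taking values in $[0,1/2]$, this reads
$$E(\lambda)=\frac12\left(3\lambda B_q\,\frac{1-2h^{-1}(h(q)+1/\lambda)}{1-2q}\right)^{2/3}.$$

The cube root has a short explanation. To reach error $e^{-t}$, a protocol must work on about $\sqrt{nt}$ levels. Neighbors on consecutive levels must differ in about $t$ answers, and each answer changes only once along a chain. Hence $t\sqrt{nt}=O(n)$.

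The constant reflects a second constraint. An answer that moves from almost surely $0$ to almost surely $1$ across these levels is uninformative at both ends. Equation (1) finds the best permissible movement. The first half of the proof makes this precise.

**Lemma 4.2.** *Let $\lambda>\lambda^*$ and $a>0$. If $P_1^{\rm mon}(n,\lambda)\le\exp(-2a^2n^{1/3})$ for infinitely many $n$, then $\frac83a^3\le\beta(\lambda)$.*

To match this bound, the number of answers that change between neighbors must be concentrated, with failure probability $e^{-\omega(n^{1/3})}$. A sum of independent rare events with mean of order $n^{1/3}$ is not concentrated that well. We couple the answers as follows.

**Lemma 4.3** (Monotone switch). *For $A^-\le A^+$ in $\{0,1\}^M$ and an integer $s$, let*
$$u_i=\#\{j\le i:A_j^-=0\}+\#\{j>i:A_j^+=0\},\qquad F_i=\begin{cases}A_i^+&\text{if }u_i\le s,\\A_i^-&\text{otherwise.}\end{cases}$$

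1. *$F$ is nondecreasing in $(A^-,A^+,s)$.*
2. *$F$ agrees with $A^+$ on a prefix and with $A^-$ on the remaining coordinates.*
3. *If $M-|A^+|\le s\le M-|A^-|$, then $|F|=s+|A^-|+|A^+|-M$.*

In the construction, $A^\pm$ carry the information, while the counter $s$ forces a prescribed number of answers to change.

**Lemma 4.4.** *For $\lambda>\lambda^*$, we have $P_1^{\rm mon}(n,\lambda)\le\exp(-(E(\lambda)-o(1))n^{1/3})$.*

Since $\frac83a^3=\beta(\lambda)$ is equivalent to $2a^2=E(\lambda)$, Lemmas 4.2 and 4.4 prove Theorem 4.1. The three lemmas are proved in Appendix B.

## 5 MULTI-PHASE REVIEW PROTOCOLS

**Theorem 5.1.** *Fix $\mathcal D$ and $\lambda>\lambda^*$. There are $c,C,n_0>0$ such that, for all $n\ge n_0$ and all $r\ge1$,*
$$\exp\big(-Cn^{1-2/(2r+1)}\big)\le P_r^{\rm mon}(n,\lambda)\le\exp\big(-cn^{1-2/(2r+1)}\big).$$
*In particular, $P_r^{\rm mon}(n,\lambda)=e^{-\Omega(n)}$ if and only if $r=\Omega(\log n)$.*

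**Theorem 5.2.** *Fix $\mathcal D$, $\lambda>\lambda^*$ and $r\ge1$. There are $c,C>0$ such that, for all large $n$,*
$$\exp\big(-Cn^{1-1/(2^{r+1}-2)}\big)\le P_r^{\rm una}(n,\lambda)\le\exp\big(-cn^{1-1/(2^{r+1}-2)}\big).$$

For the lower bounds, we shrink the set of possible qualities once per phase, so that few tasks of that phase distinguish the survivors. Write $e(z)$ for the error probability conditional on $z$, and let $\kappa=\min_q q/(1-q)$.

**Lemma 5.3.** *Let $J_0\supseteq\dots\supseteq J_r=\{z,z'\}$ be random subsets of $\{0,1\}^n$, with $z\ne z'$. Suppose that for each $k\geq1$, conditional on $J_0,\dots,J_{k-1}$, every permitted task is nonconstant on $J_k$ with probability at most $\tau$. Then every $r$-phase protocol satisfies $\mathbb E[e(z)+e(z')]\ge\kappa^{\tau m}$.*

The unate upper bound confines $z$ to successively smaller Hamming balls. The monotone upper bound uses $r-1$ phases to shortlist the level of $z$. Its last phase exploits the fact that a monotone task can be arbitrary on a single level. The following lemma tolerates a total number of wrong answers across all phases, which keeps the constants independent of $r$.

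**Lemma 5.4.** *Let $\ell^*$ be one of $N$ consecutive integers, and let $b,k$ be positive integers. There is a $k$-phase strategy that asks $2b$ questions of the form "is $\ell^*\ge\theta$?" per phase and has the following property. If at most $k$ answers are wrong, it returns a list that contains $\ell^*$ and has size at most $1+N(256/b)^k$.*

The proofs are in Appendix C.

## 6 CONCLUSION AND DISCUSSION

Under the uniform prior, monotone and unate tasks attain the Shannon load, but their error is a stretched exponential whose power depends on the number of phases. Our lower bounds cover every combination of direct reviews, single-paper meta-reviews, AND tasks and comparisons.

The matching constructions are information-theoretic. They use tasks involving many papers and exhaustive inference, and they rely on task-independent noise. We determine the leading constant only for one-phase monotone protocols. The constants in the other cases remain open.

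## REFERENCES

Anonymous. From crowds to codes: Minimizing review burden in conference review protocols. Manuscript.

E. Berlekamp. *Block coding with noiseless feedback*. PhD thesis, MIT, 1964.

A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

J. Buresh-Oppenheim, V. Kabanets, and R. Santhanam. Uniform hardness amplification in NP via monotone codes. *ECCC*, 2006.

M. Burnashev and K. Zigangirov. An interval estimation problem for controlled observations. *Problems of Information Transmission*, 1974.

X. Chen, E. Waingarten, and J. Xie. Beyond Talagrand functions: New lower bounds for testing monotonicity and unateness. *STOC*, 2017.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

P. Gopalan and V. Guruswami. Deterministic hardness amplification via local GMD decoding. *ECCC* TR07-089, 2007.

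Y. Gu, X. Li, and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632, 2025.

S. Guo, T. Malkin, I. Oliveira, and A. Rosen. The power of negations in cryptography. *TCC*, 2015.

C. Marcussen, E. Mossel, and C. Sandon. Recovering assignments with one-sided noise. arXiv:2607.24073, 2026.

A. Mazumdar and S. Pal. Semisupervised clustering, AND-queries and locally encodable source coding. *NeurIPS*, 2017.

E. Mossel and R. O'Donnell. On the noise sensitivity of monotone functions. *Random Structures & Algorithms*, 2003.

Y. Polyanskiy and Y. Wu. *Lecture notes on information theory*, 2014.

R. Rivest, A. Meyer, D. Kleitman, K. Winklmann, and J. Spencer. Coping with errors in binary search procedures. *Journal of Computer and System Sciences*, 1980.

C. Shannon, R. Gallager, and E. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels. *Information and Control*, 1967.

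M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.

A. Vempaty, L. Varshney, and P. Varshney. Reliable crowdsourcing for multi-class labeling using coding theory. *IEEE Journal of Selected Topics in Signal Processing*, 2014.

## A PRELIMINARY

Throughout the appendices, $n$ is sufficiently large and $B_{\min}=\min_qB_q$.

### A.1 LEVELS AND PAIRWISE TESTS

Let $\pi_\ell=2^{-n}\binom n\ell$, and let $e_\ell$ be the average of $e(z)$ on level $\ell$. Then $P_e=\sum_\ell\pi_\ell e_\ell$. The standard entropy bounds on binomial coefficients give, with $j=\ell-n/2$,
$$\frac{e^{-4j^2/n}}{n+1}\le\pi_\ell\le e^{-2j^2/n},\qquad \pi_\ell=e^{-2j^2/n+O(\ln n)}\ \text{ if }j=O(n^{2/3}).\tag{2}$$

Let $P_z$ be the law of the reports given $z$. On each transcript, the inference is wrong for at least one of two distinct vectors $z,z'$. Hence
$$e(z)+e(z')\ge\sum_y\min\{P_z(y),P_{z'}(y)\}.\tag{3}$$

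For a fixed batch of tasks, put $\Delta(z,z')=\sum_{i:f_i(z)\ne f_i(z')}B_{q_i}$. We say that $z'$ *rivals* the true vector $z$ if the reports of that batch are at least as likely under $z'$ as under $z$.

**Lemma A.1.** *Fix a batch and write $\Delta=\Delta(z,z')$. Then $z'$ rivals $z$ with probability at most $e^{-\Delta}$. Moreover,*
$$\sum_y\min\{P_z(y),P_{z'}(y)\}\ge e^{-\Delta-c_*\sqrt\Delta},$$
*where $c_*$ depends only on $\mathcal D$.*

*Proof.* We have $\sum_y\sqrt{P_z(y)P_{z'}(y)}=e^{-\Delta}$, which gives the first claim. Under the probability measure $Q=e^{\Delta}\sqrt{P_zP_{z'}}$, the reports on tasks with different answers are independent fair bits. So $\Lambda=\ln(P_z/P_{z'})$ has mean zero and variance $O(\Delta)$ under $Q$. The sum in question equals $e^{-\Delta}\mathbb E_Qe^{-|\Lambda|/2}$, and Jensen's inequality completes the proof. ∎

Suppose that $M$ independent random tasks each distinguish $z$ from $z'$ with probability at least $p$. Averaging the first claim gives
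$$\Pr[z'\text{ rivals }z]\le\exp\big(-(1-e^{-B_{\min}})pM\big).\tag{4}$$

### A.2 RANDOM TASKS

Given a positive integer $w$ and a *center* $\ell_0>0$, attach an independent exponential variable of rate $\ell_0^{-w}$ to each tuple in $[n]^w$. Let $V(z)$ be the minimum over the tuples whose entries all lie in $z$, with $V(\emptyset)=\infty$. Then $V$ is nonincreasing in $z$, and $V(z)$ is exponential with rate
$$\nu(z)=(|z|/\ell_0)^w.$$

A random task $f$ is *$W$-separating* on a set $\mathcal Z$ if
$$\Pr[f(z)\ne f(z')]\ge c_0\min\{1,d(z,z')/W\}\quad\text{for all }z,z'\in\mathcal Z.$$
Here $c_0>0$ is an absolute constant small enough for the next lemma.

**Lemma A.2.**

*(a) If $n/4\le\ell_0\le n$ and $1\le W\le n/8$, some random monotone task is $W$-separating on $\{z:||z|-\ell_0|\le W\}$.*

*(b) On any Hamming ball of radius $R\in[1,n]$, some random unate task is $3\sqrt R$-separating.*

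*Proof.* (a) Take $w=\lceil n/W\rceil$ and $f(z)=\mathbf 1[V(z)\le1]$. Since $W/\ell_0\le4W/n\le1/2$ and $w\le 2n/W$, we have $e^{-16}\le\nu\le e^8$ on the given set. Let $d=d(z,z')$, and assume by symmetry that $|z\setminus z'|\ge d/2$. Then
$$\nu(z\cap z')\le\nu(z)\Big(1-\frac d{2n}\Big)^w\le\nu(z)e^{-d/(2W)}.$$
It follows that
$$\Pr[f(z)=1,\ f(z')=0]=e^{-\nu(z')}\big(1-e^{-(\nu(z)-\nu(z\cap z'))}\big)=\Omega(\min\{1,d/W\}).$$

(b) Let $u$ be the center of the ball. Draw $o$ uniformly, and apply the task from (a) to $z\oplus o$, with $\ell_0=|u\oplus o|$ and $W=3\sqrt R$. If $\ell_0<n/4$, which has probability at most $1/9$, use a constant task instead.

For $z$ in the ball, $|z\oplus o|-\ell_0$ is a sum of at most $R$ independent signs. By Chebyshev's inequality, its absolute value exceeds $W$ with probability at most $1/9$. Thus (a) applies to any given pair with probability at least $2/3$. ∎

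**Lemma A.3** (Refinement). *For each $\alpha>0$ there are $c_1,\gamma>0$ with the following property. Let $1\le K\le W\le n$ satisfy $c_1n/W\ge\ln(en/K)$. Assign $\lfloor\alpha n\rfloor$ independent copies of a task that is $W$-separating on $\mathcal Z$. For each true $z\in\mathcal Z$, the probability that some $z'\in\mathcal Z$ with $K\le d(z,z')\le2\gamma n$ rivals $z$ is at most $3e^{-c_1nK/W}$.*

*Proof.* By (4), we can choose $c_1$ so that a point at distance $d$ rivals $z$ with probability at most $\exp(-2c_1n\min\{1,d/W\})$. Choose $\gamma<1/4$ with $h(2\gamma)\ln2\le c_1$.

For $K\le d\le W$, there are at most $(en/K)^d\le e^{c_1nd/W}$ points at distance $d$. Since $c_1n/W\ge1$, these distances contribute at most $2e^{-c_1nK/W}$ in total. The remaining points number at most $2^{h(2\gamma)n}\le e^{c_1n}$, so they contribute at most $e^{-c_1n}$. ∎

To *refine* an estimate, we replace it by the point of $\mathcal Z$ within distance $\gamma n$ of it that is most likely under these reports. Suppose the old estimate is within $\gamma n$ of $z$. Outside the event of Lemma A.3, the new one is at distance less than $K$ from $z$.

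It remains to obtain the initial estimate. Call $(\lambda',\rho)$ *admissible* if
$$0<\lambda'<\lambda,\qquad\rho_q\in[0,1),\qquad\lambda'\sum_q\mathcal D(q)C_q(\rho_q)>1.$$
Set aside $(\lambda'\mathcal D(q)+o(1))n$ *main* reviewers of each noise level $q$. For each main reviewer $i$, draw an independent copy $V_i$ of $V$ with center $n/2$. Put $\mu_q^\pm=(1\pm\rho_q)/2$ and
$$A_i^\pm(z)=\mathbf 1\big[V_i(z)\le-\ln(1-\mu_{q_i}^\pm)\big].\tag{5}$$
These functions are monotone, $A_i^-\le A_i^+$, and $\mathbb EA_i^\pm(z)=1-(1-\mu_{q_i}^\pm)^{\nu(z)}$.

**Lemma A.4** (Coarse inference). *For admissible $(\lambda',\rho)$ and $\gamma>0$, there are constants $w,\delta,c>0$ with the following property. Let $\Sigma$ be a fixed set of $2^{o(n)}$ sign vectors. Suppose that, for every realization of the main tasks and every $z$, their answers equal $(A_i^{\sigma_i}(z))_i$ for some $\sigma\in\Sigma$. Then there is an estimator that, for each $z$ with $||z|-n/2|\le\delta n$, is within distance $\gamma n$ of $z$ with probability at least $1-e^{-cn}$ over the tasks and the noise.*

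*Proof.* Write $\lambda'\sum_q\mathcal D(q)C_q(\rho_q)=1+4\eta$. Let $p_i(y\mid x)$ be reviewer $i$'s channel, and let $Q_i^\pm$ be its output law for a Bernoulli$(\mu_{q_i}^\pm)$ input. Define
$$S(z',\sigma';y)=\sum_i\log_2\frac{p_i(y_i\mid A_i^{\sigma_i'}(z'))}{Q_i^{\sigma_i'}(y_i)}.$$
The estimator returns any $z'$ in the window $||z'|-n/2|\le\delta n$ whose score is at least $(1+2\eta)n$ for some $\sigma'\in\Sigma$. If there is none, its output is arbitrary.

Set $\delta=w^{-2}$, and consider $z,z'$ in the window with $d(z,z')\ge\gamma n$. As $w\to\infty$, uniformly in $n,z,z'$,
$$\nu(z),\nu(z')\to1,\qquad\nu(z\cap z')\le(1+2\delta-\gamma)^w\to0.$$
Deleting the tuples inside $z\cap z'$ makes $V_i(z)$ and $V_i(z')$ independent. It changes the bits (5) at $z$ or $z'$ with probability $O(\nu(z\cap z'))$. So for any two signs, the law of $(A_i^{\sigma_i}(z),A_i^{\sigma'_i}(z'))$ tends uniformly to that of independent Bernoulli variables with means $\mu_{q_i}^{\sigma_i}$ and $\mu_{q_i}^{\sigma'_i}$.

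For fixed $\sigma$, let $y^\sigma$ be the result of applying the actual noise to $(A_i^{\sigma_i}(z))_i$. Each score evaluated at $y^\sigma$ is a sum of independent, uniformly bounded terms. Under the limiting law, the $i$th term of $S(z,\sigma;y^\sigma)$ has mean $C_{q_i}(\rho_{q_i})$, and the $i$th factor of $2^{S(z',\sigma';y^\sigma)}$ has mean $1$. A large constant $w$ therefore ensures
$$\mathbb ES(z,\sigma;y^\sigma)\ge(1+3\eta)n,\qquad\mathbb E\,2^{S(z',\sigma';y^\sigma)}\le2^{\eta n}.$$

By Hoeffding's inequality, the first score misses the threshold with probability $e^{-\Omega(n)}$. By Markov's inequality, the second reaches it with probability at most $2^{-(1+\eta)n}$. The actual reports equal $y^\sigma$ for some $\sigma\in\Sigma$. Hence the estimator fails with probability at most $|\Sigma|e^{-\Omega(n)}+|\Sigma|^22^{-\eta n}$. ∎

In particular, we may take $\rho=0$ and any $\lambda'\in(\lambda^*,\lambda)$. The main tasks are then $A_i^+=A_i^-$, and $\Sigma$ is a singleton. We call these the *plain main tasks*.

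## B PROOFS AND DETAILS FOR SECTION 4

### B.1 THE LOWER BOUND

*Proof of Lemma 4.2.* Work along the given sequence of $n$, with optimal protocols. Fix $0<b<a$ and put $\ell_\pm=\lfloor n/2\pm bn^{2/3}\rfloor$. By (2), for $\ell_-\le\ell\le\ell_+$,
$$e_\ell\le P_e/\pi_\ell\le e^{-t_\ell+O(\ln n)},\qquad t_\ell=2a^2n^{1/3}-2(\ell-n/2)^2/n.\tag{6}$$
Let $\mu_i(\ell)$ be the mean of $f_i$ on level $\ell$. It is nondecreasing in $\ell$. Set $\rho_i=\mu_i(\ell_+)-\mu_i(\ell_-)$.

*Information at the two ends.* The function $I_q(\mu)=h(q+(1-2q)\mu)-h(q)$ is concave and symmetric about $1/2$. Let $z$ be uniform on level $\ell_\pm$. By (6), $e_{\ell_\pm}\to0$. Fano's inequality and subadditivity of entropy give
$$(1-o(1))n\le I(z;y)\le\sum_iI_{q_i}(\mu_i(\ell_\pm)).$$
By symmetry and concavity,
$$\tfrac12I_{q_i}(\mu_i(\ell_-))+\tfrac12I_{q_i}(\mu_i(\ell_+))\le I_{q_i}\Big(\frac{\mu_i(\ell_-)+1-\mu_i(\ell_+)}2\Big)=C_{q_i}(\rho_i).$$
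Thus $\sum_iC_{q_i}(\rho_i)\ge(1-o(1))n$.

Average the $\rho_i$ within each noise class, and pass to a subsequence on which these averages converge. By concavity of $C_q$, their limits are feasible in (1). Therefore
$$\sum_iB_{q_i}\rho_i\le(\beta(\lambda)+o(1))n.\tag{7}$$

*Distance between consecutive levels.* Choose a uniform pair $z\subset z'$ on levels $\ell$ and $\ell+1$. Each vector is uniform on its level. By monotonicity,
$$\mathbb E\Delta(z,z')=D_\ell:=\sum_iB_{q_i}\big(\mu_i(\ell+1)-\mu_i(\ell)\big).$$
The function $t\mapsto e^{-t-c_*\sqrt t}$ is convex. So (3), Lemma A.1 and Jensen's inequality give $e_\ell+e_{\ell+1}\ge e^{-D_\ell-c_*\sqrt{D_\ell}}$. Together with (6), this yields
$$D_\ell+c_*\sqrt{D_\ell}\ge t_\ell-O(\ln n).$$

Sum over $\ell_-\le\ell<\ell_+$. The $D_\ell$ telescope to the left side of (7), and Cauchy–Schwarz gives $\sum_\ell\sqrt{D_\ell}=O(n^{5/6})$. Dividing by $n$ and taking the limit, we get
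$$\beta(\lambda)\ge\int_{-b}^b(2a^2-2u^2)\,du.$$
The right side tends to $\frac83a^3$ as $b\uparrow a$. ∎

### B.2 THE MATCHING PROTOCOL

*Proof of Lemma 4.3.* Each $u_i$ is nonincreasing in $A^-$ and $A^+$, and
$$F_i=A_i^-\vee\big(A_i^+\wedge\mathbf 1[u_i\le s]\big).$$
This proves the first claim. Next, $u_i-u_{i-1}=A_i^+-A_i^-\in\{0,1\}$, which proves the second.

Finally, $u_0=M-|A^+|$ and $u_M=M-|A^-|$. If $u_0\le s\le u_M$, exactly $s-u_0$ indices satisfy both $A_i^+>A_i^-$ and $u_i\le s$. Thus $|F|=|A^-|+s-u_0$. ∎

*Proof of Lemma 4.4.* Choose an admissible $(\lambda',\rho)$ with all $\rho_q>0$, and put $\beta'=\lambda'\sum_q\mathcal D(q)B_q\rho_q$. We can make $\beta'$ arbitrarily close to $\beta(\lambda)$. Indeed, shrinking a maximizer of (1) slightly toward $0$ makes its constraint strict, by concavity and $\lambda>\lambda^*$. We can then make every coordinate positive and decrease $\lambda$ slightly. Set
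$$a=(3\beta'/8)^{1/3},\qquad L=an^{2/3},\qquad G=\lceil n^{1/10}\rceil,\qquad\alpha=(\lambda-\lambda')/4.$$
Take $c_1,\gamma$ from Lemma A.3, and then $w$ from Lemma A.4. Fix a positive integer $K$ with $c_1K/a\ge2a^2$.

*Review protocol.* Draw independent uniform subsets $S_1,\dots,S_G$ of $[n]$. Define
$$v_g(z)=\frac{2|z\cap S_g|-n/2}{L},\qquad\psi(v)=\tfrac34\max\{1-v^2,0\},\qquad\Psi(v)=\int_{-\infty}^v\psi.$$
For each $q$ and $g$, form an ordered group of $M_q=\lfloor\lambda'\mathcal D(q)n/G\rfloor$ main reviewers of noise level $q$. Their tasks are the outputs of Lemma 4.3, applied to their bits (5) and the counter
$$s_{q,g}(z)=\big\lfloor M_q\big(\mu_q^-+\rho_q\Psi(v_g(z))\big)\big\rfloor.$$
These tasks are monotone. The choices of one prefix per group give at most $(m+1)^{O(G)}=2^{o(n)}$ sign vectors, so Lemma A.4 applies.

Give $\lfloor\alpha n\rfloor$ further reviewers independent monotone tasks that are $L$-separating on $\{z:||z|-n/2|\le L\}$. All tasks are issued in one phase.

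*Inference protocol.* Compute the coarse estimate and refine it. Among the points within distance $K$ of the result, return one that is most likely under the main reports.

Fix $\eta\in(0,1)$ and a true vector $z$ for which $v=(|z|-n/2)/L$ satisfies $|v|\le1-\eta$. All estimates below are uniform over such $z$. By Lemmas A.3 and A.4, the first two inference steps fail with probability at most $e^{-cn}+3e^{-2a^2n^{1/3}}$.

Call $z'$ a *neighbor* if $1\le d(z,z')\le2K$. There are $n^{O(1)}$ neighbors. If the first two steps succeed, an error requires a neighbor that rivals $z$ on the main reports.

*Typical designs.* Let $\mathcal S$ be the event that every nonempty set of at most $2K$ papers has odd intersection with at least $(1/2-1/\ln n)G$ of the sets $S_g$. This event does not depend on $z$. Hoeffding's inequality and a union bound give $\Pr[\mathcal S]\ge1/2$.

Each of the following three events fails with probability $e^{-\omega(n^{1/3})}$.

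1. *All but at most $G/\ln n$ indices $g$ satisfy $|v_g(z)-v|\le1/\ln n$.* The indices violate this inequality independently, each with probability at most $2\exp(-L^2/(2n\ln^2n))$. So the failure probability is at most $2^G\exp(-\Omega(Gn^{1/3}/\ln^3n))$.

2. *In every group, $\big||A^\pm(z)|-\mu_q^\pm M_q\big|\le M_q/\ln n$.* Here $\nu(z)=1+O(n^{-1/3})$. Hoeffding's inequality bounds the failure probability by $\exp(-\Omega(n^{9/10}/\ln^2n))$.

3. *For every neighbor $z'$, fewer than $k=\lceil n^{1/3}/\sqrt{\ln n}\rceil$ main reviewers have $V_i(z)\ne V_i(z')$.* For each reviewer this happens independently, with probability at most $1-(|z\cap z'|/|z\cup z'|)^w=O(1/n)$. So the failure probability is at most $n^{O(1)}(O(1)/k)^k=\exp(-\Omega(n^{1/3}\sqrt{\ln n}))$.

*Distance to neighbors.* Assume $\mathcal S$ and events 1–3, and let $z'$ be a neighbor. Apply $\mathcal S$ to the set on which $z$ and $z'$ differ. Together with event 1, it shows that at least $(1/2-o(1))G$ indices $g$ satisfy
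$$|v_g(z)-v_g(z')|\ge2/L,\qquad v_g(z)=v+o(1),\qquad v_g(z')=v+o(1).$$
For each such $g$ and every $q$, the mean value theorem gives
$$|s_{q,g}(z)-s_{q,g}(z')|\ge\frac{2M_q\rho_q}{L}\big(\psi(v)-o(1)\big)-1.$$

Since $|v|\le1-\eta$ and $\rho_q>0$, both counters, divided by $M_q$, lie in a fixed compact subinterval of $(\mu_q^-,\mu_q^+)$. By events 2 and 3, at both $z$ and $z'$,
$$M_q-|A^+|=(\mu_q^-+o(1))M_q,\qquad M_q-|A^-|=(\mu_q^++o(1))M_q.$$
So the third claim of Lemma 4.3 applies at both points. The number of differing answers in the group is at least the difference of their weights. By that claim, it is at least $|s_{q,g}(z)-s_{q,g}(z')|$ minus twice the number of its reviewers with $V_i(z)\ne V_i(z')$.

Summing over groups and using $\beta'=\frac83a^3$, we obtain
$$\begin{aligned}\Delta(z,z')&\ge\Big(\frac12-o(1)\Big)G\sum_qB_q\frac{2M_q\rho_q}{L}\big(\psi(v)-o(1)\big)-O(G+k)\\&=2a^2(1-v^2)n^{1/3}-o(n^{1/3}).\end{aligned}$$

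*Total error.* Lemma A.1, a union bound over the neighbors, and the failure bounds above give
$$\mathbb E[e(z)\mathbf 1_{\mathcal S}]\le\exp\big(-2a^2(1-v^2)n^{1/3}+o(n^{1/3})\big).$$
By (2), the level of $z$ has probability at most $\exp(-2a^2v^2n^{1/3})$. The levels with $|v|>1-\eta$ have total probability at most $2\exp(-2a^2(1-\eta)^2n^{1/3})$. Sum over the levels and use $\Pr[\mathcal S]\ge1/2$. Some realization of the design then has
$$P_e\le\exp\big(-2a^2(1-\eta)^2n^{1/3}+o(n^{1/3})\big).$$
Finally, let $\eta\downarrow0$ and $\beta'\to\beta(\lambda)$. ∎

## C PROOFS AND DETAILS FOR SECTION 5

### C.1 RESTRICTION AND SEARCH

*Proof of Lemma 5.3.* Given $J=(J_0,\dots,J_r)$, define a law $Q_J$ on transcripts as follows. Run the protocol with its usual noise, but evaluate the tasks of phase $k$ at the lexicographically first point of $J_k$. Let $N$ count the tasks that are nonconstant on the set $J_k$ of their own phase.

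In this experiment, the tasks of phase $k$ are determined by $J_0,\dots,J_{k-1}$ and the earlier noise. Conditional on these, each is nonconstant on $J_k$ with probability at most $\tau$. Hence $\mathbb EN\le\tau m$.

Fix $J$ and a transcript $y$, which determines all tasks and reviewers. A task not counted by $N$ contributes the same factor to $P_z(y)$, $P_{z'}(y)$ and $Q_J(y)$. For any other task, the ratio of any two of these factors is at least $\kappa$. Thus
$$\min\{P_z(y),P_{z'}(y)\}\ge\kappa^NQ_J(y).$$
By (3) and Jensen's inequality, $\mathbb E[e(z)+e(z')]\ge\mathbb E\kappa^N\ge\kappa^{\tau m}$. ∎

*Proof of Lemma 5.4.* Give a candidate weight $4^{-j}$ when $j$ answers so far contradict it. Let $T$ be the total weight, and let $T'$ be the total weight excluding $\ell^*$.

At the start of a phase, divide $(0,1]$ into consecutive half-open intervals, one per candidate in order, with lengths proportional to the weights. For $j=1,\dots,b$, let $\theta_j$ be the candidate whose interval contains $j/b$. Ask the questions with thresholds $\theta_j$ and $\theta_j+1$. If $\ell\ne\ell^*$ and $\theta_j$ lies between them, endpoints included, then one of these two questions distinguishes $\ell$ from $\ell^*$.

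Let $p$ be the length of the interval of $\ell^*$. Suppose that the interval of $\ell\ne\ell^*$ contains a point at distance $u$ from it. Then at least $b(p+u)-1$ questions distinguish $\ell$ from $\ell^*$. If all answers in the phase are correct, integrating over both sides gives
$$T'_{\rm new}\le2T\int_0^{1-p}4^{1-b(p+u)}\,du\le8\cdot4^{-bp}\,T\min\{1/b,\,1-p\}\le\frac{16T'}b.$$
For the last step, use $T\le2T'$ when $p\le1/2$. When $p>1/2$, use $T(1-p)=T'$ and $4^{-bp}\le1/b$.

Each wrong answer increases this bound by a factor of at most $4$. After $k$ phases with at most $k$ wrong answers, $T'\le N(64/b)^k$. Return the candidates of weight at least $4^{-k}$. They include $\ell^*$ and at most $N(256/b)^k$ others. ∎

### C.2 MONOTONE PROTOCOLS

*Proof of Theorem 5.1.*

*Lower bound.* Put $b=\lfloor n^{2/(2r+1)}\rfloor$, so that $1\le b^r\le n$. Let $J_0$ be the segment with $b^r$ edges of a uniformly random maximal chain, starting at level $\lfloor(n-b^r)/2\rfloor$. Split $J_{k-1}$ into $b$ consecutive segments with equally many edges, and choose $J_k$ uniformly among them. A monotone task changes on at most one edge of the chain, so Lemma 5.3 applies with $\tau=1/b$.

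Conditional on its level, each endpoint of $J_r$ is uniform on that level. The level is within $b^r$ of $n/2$. Using $e_\ell\le P_e/\pi_\ell$ and (2), we get
$$P_e\ge\frac{1}{2(n+1)}\,e^{-4b^{2r}/n}\,\kappa^{m/b}.$$
Each of $b^{2r}/n$, $m/b$ and $\ln n$ is $O(n^{1-2/(2r+1)})$, uniformly in $r$.

*Upper bound.* Theorem 4.1 covers $r=1$. We may assume $2\le r\le\ln n$, because the claimed exponent is already $\Omega(n)$ at $r=\lfloor\ln n\rfloor$.

Fix $\lambda'\in(\lambda^*,\lambda)$ and $\alpha=(\lambda-\lambda')/4$. Take $c_1,\gamma$ from Lemma A.3, and $w,\delta$ from Lemma A.4 with $\rho=0$. For a large constant $x_0$, independent of $r$, put
$$x=\max\{x_0,n^{2/(2r+1)}\},\qquad W=n/\sqrt x,\qquad K=W/x.$$
Then $x\le n^{2/5}$, $W\le x^r$ and $K\ge1$. It suffices to achieve error $O(e^{-\Omega(n/x)})$ with constants independent of $r$.

Let $\mathcal Z=\{z:||z|-n/2|\le W\}$. Its complement has probability at most $2e^{-2n/x}$, so fix $z\in\mathcal Z$. Choose $x_0$ large enough that $W\le\min\{\delta,1/8\}n$ and $c_1\sqrt x\ge\ln(ex^{3/2})$. The protocol has three parts.

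*Part 1 (phase 1).* Assign the plain main tasks and $\lfloor\alpha n\rfloor$ independent monotone tasks that are $W$-separating on $\mathcal Z$. Coarse inference and refinement give a point $\tilde z$ with $d(\tilde z,z)<K$, except with probability $e^{-cn}+3e^{-c_1n/x}$.

*Part 2 (phases $1,\dots,r-1$).* Apply Lemma 5.4 to $\ell^*=|z|$, with $k=r-1$, $b=256\lceil x\rceil$ and $N\le2W+1\le3x^r$. Its questions are monotone tasks. Give each question to $t=\lfloor\alpha n/(2bk)\rfloor$ reviewers, and take the more likely answer.

Conditional on the past, each answer is wrong with probability at most $e^{-B_{\min}t}$. Since $t=\Omega(n^{3/5}/\ln n)$, the probability of $k$ or more wrong answers is at most
$$\binom{2bk}{k}e^{-B_{\min}tk}\le\big(2eb\,e^{-B_{\min}t}\big)^k\le e^{-B_{\min}tk/2}=e^{-\Omega(n/x)}.$$
Otherwise we obtain a list $\mathcal L$ that contains $|z|$ and has size at most $1+3x\le4x$.

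*Part 3 (phase $r$).* Assign $\lfloor\alpha n\rfloor$ independent tasks of the following kind, or arbitrary monotone tasks if $\mathcal L$ is empty. Choose $\ell\in\mathcal L$ uniformly. The answer is $0$ below level $\ell$, is $1$ above it, and is an independent fair bit at each point of level $\ell$. Such a task is monotone. Return a point within distance $K$ of $\tilde z$ that is most likely under these last reports.

Suppose Parts 1 and 2 succeed. Each new task distinguishes $z$ from any given $z'\ne z$ with probability at least $1/(2|\mathcal L|)\ge1/(8x)$. By (4), $z'$ rivals $z$ with probability at most $e^{-c_2n/x}$, where $c_2>0$ depends only on $\alpha$ and $\mathcal D$. The number of candidates is at most
$$(en/K)^K=\exp\Big(\frac nx\cdot\frac{\ln(ex^{3/2})}{\sqrt x}\Big)\le e^{c_2n/(2x)},$$
provided $x_0$ is large enough. So Part 3 fails with probability at most $e^{-c_2n/(2x)}$.

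The protocol uses at most $(\lambda'+3\alpha+o(1))n\le m$ tasks. Adding the failure probabilities proves the theorem. ∎

### C.3 UNATE PROTOCOLS

*Proof of Theorem 5.2.* Put $x=n^{1/(2^{r+1}-2)}$.

*Lower bound.* We first show that a unate function $f$ on a $d$-dimensional cube is nonconstant on a uniformly random $d'$-dimensional subcube with probability at most $2d'/\sqrt d$. This is trivial if $d'>d/2$, so assume $d'\le d/2$.

The law of the subcube is invariant under coordinate flips, so we may assume that $f$ is monotone. Let $\mu(\ell)$ be its mean on level $\ell$. The function is nonconstant on the subcube exactly when it is $0$ at the bottom point and $1$ at the top point. These points have levels $X$ and $X+d'$, where $X\sim\mathrm{Bin}(d-d',1/2)$, and each is uniform given its level. The probability is therefore
$$\mathbb E[\mu(X+d')-\mu(X)]=\sum_\ell\big(\mu(\ell+1)-\mu(\ell)\big)\Pr[X\le\ell<X+d']\le\frac{d'}{\sqrt{d-d'}}\le\frac{2d'}{\sqrt d}.$$
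Here we used that every value of $X$ has probability at most $1/\sqrt{d-d'}$.

Now let $b=\lfloor x\rfloor$, $d_0=n$, and $d_k=b^{2^{r+1-k}-2}$ for $1\le k\le r$. Then $d_r=1$ and $d_k/\sqrt{d_{k-1}}\le1/b$. Start from $J_0=\{0,1\}^n$, and choose $J_k$ uniformly among the $d_k$-dimensional subcubes of $J_{k-1}$.

Restrictions of unate functions are unate, so Lemma 5.3 applies with $\tau=2/b$. Since $J_r$ is a uniformly random edge,
$$2P_e=\mathbb E[e(z)+e(z')]\ge\kappa^{2m/b}=e^{-O(n/x)}.$$

*Upper bound.* Fix $\lambda'\in(\lambda^*,\lambda)$ and $\alpha=(\lambda-\lambda')/(2r)$, and take $c_1,\gamma$ from Lemma A.3. Define $R_k=x^{2^{r+1-k}-2}$, so that
$$R_0=n,\qquad R_k=\sqrt{R_{k-1}}/x,\qquad R_r=1.$$
In phase 1, assign the plain main tasks. By Lemma A.4 and Hoeffding's inequality for $|z|$, they give an estimate $\hat z_0$ within distance $\gamma n$ of $z$, except with probability $e^{-\Omega(n)}$.

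In each phase $k=1,\dots,r$, assign $\lfloor\alpha n\rfloor$ independent unate tasks that are $3\sqrt{R_{k-1}}$-separating on the ball of radius $R_{k-1}$ about $\hat z_{k-1}$. For $k=1$ this ball is the whole cube, so these tasks can be chosen before $\hat z_0$ is known. Let $\hat z_k$ be the refinement of $\hat z_{k-1}$ from their reports.

Apply Lemma A.3 with $W=3\sqrt{R_{k-1}}$ and $K=R_k$. Its hypothesis holds because $W\le3\sqrt n$. If all earlier steps succeeded, then $z$ lies in the ball. It is also within $\gamma n$ of $\hat z_{k-1}$, since $R_{k-1}\le\sqrt n$ for $k\ge2$. Hence $d(\hat z_k,z)<R_k$, except with probability $3e^{-c_1n/(3x)}$.

Since $R_r=1$, we have $\hat z_r=z$ except with probability
$$e^{-\Omega(n)}+3re^{-c_1n/(3x)}=e^{-\Omega(n/x)}.$$
The protocol uses at most $(\lambda'+r\alpha+o(1))n\le m$ tasks. ∎
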